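# Lipschitz One-Hidden-Layer Networks Shatter Almost as Many Points as They Have Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

For one-hidden-layer networks of width $n$, a bound on the spectral norms of the layers gives sample complexity $\tilde{\mathcal O}(n)$, whatever the input dimension $d$. The product of these norms is usually viewed as a proxy for the Lipschitz constant, and the law of robustness says that on generic data the true Lipschitz constant restricts the network just as much. We prove that in the distribution-free setting it hardly restricts the network at all. For every smooth non-polynomial activation and every $\eta>0$, networks that are $1$-Lipschitz on the whole unit ball shatter $nd^{1-\eta}$ points, with a margin depending only on $\eta$. This holds for all widths between a polynomial and a stretched exponential in $d$, and nearly matches an $\mathcal O(nd\log d)$ upper bound valid for arbitrary weights. We also prove a dimension-free lower bound of $n^{1.17}$. Finally, we exhibit simple random datasets whose random labels can be interpolated with constant Lipschitz constant, polynomially bounded weights, and almost no overparameterization.

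## 1 Introduction

Most norm-based generalization bounds for neural networks contain the product of the spectral norms of the layers (Bartlett et al., 2017; Golowich et al., 2018). This product enters as an upper bound on the Lipschitz constant of the network. It ignores cancellations between neurons and can be arbitrarily loose, so one would like to replace it by the Lipschitz constant of the function that the network actually computes.

We ask whether this is possible for one-hidden-layer networks,
$$\mathbf x\mapsto \mathbf u^\top\sigma(W\mathbf x+\boldsymbol\beta),\qquad W\in\mathbb R^{n\times d},\quad \mathbf u,\boldsymbol\beta\in\mathbb R^n, \tag{1}$$
on inputs of Euclidean norm at most $1$.

The effect of the proxy is understood. Consider networks without biases, with a $1$-Lipschitz activation vanishing at $0$, and with $\|\mathbf u\|\le b$ and $\|W\|\le B$. The results of Vardi, Shamir and Srebro (2022) give a sample complexity of $\tilde{\mathcal O}((bB)^2n/\epsilon^2)$ for this class, and a matching lower bound for the ReLU. Thus spectral norm control reduces the capacity from the number of parameters, about $nd$, to at most the number of neurons. For sufficiently smooth activations they obtain a bound that does not depend on $n$ either.

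Vardi et al. observe that their lower bound mirrors the *law of robustness* of Bubeck, Li and Nagaraj (2021). That law concerns the true Lipschitz constant on the input domain: to fit $m$ generic points with random labels, it should be at least of order $\sqrt{m/n}$. So the scaling "$n$ times the squared Lipschitz constant" arises for the proxy on arbitrary data, and for the true constant on generic data. It is natural to expect that it also holds for the true constant on arbitrary data.

We show that for smooth activations this is false, by almost the largest possible factor:

- In Subsection 3.1 we determine the fat-shattering dimension of $1$-Lipschitz networks at a small constant margin, up to a factor of about $d^{\eta}$. Over a wide range of widths it lies between $nd^{1-\eta}$ and $\mathcal O(nd\log d)$. The result covers tanh, sigmoid, erf, softplus, GELU, SiLU and ELU.
- In Subsection 3.2 we show that any dimension-free bound must be at least $n^{1.17}$, already for the cubic activation.
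- In Sec. 4 we consider random strings of tokens followed by one checksum token. With high probability, $m$ random labels on such strings are fitted exactly by an $\mathcal O(1)$-Lipschitz network with only $m/d^{1-\eta}$ neurons. For generic data, the law of robustness predicts a Lipschitz constant of almost $\sqrt d$ at this width.

Sec. 5 discusses what remains open, and the proofs are collected in Appendix A.

### Related Work

**The law of robustness.** Bubeck, Li and Nagaraj (2021) conjectured the law for spherical and Gaussian data, proved it for the spectral proxy, and asked how it depends on the dataset. Up to logarithmic factors, Bubeck and Sellke (2021) proved it for isoperimetric distributions and polynomially bounded weights, and Shmalo (2026) removed the weight bound for piecewise linear activations on spherical and Gaussian data. Peter (2026) treats log-concave inputs. For general distributions, Wu, Huang and Zhang (2023) obtained a bound weaker by a factor of $\sqrt d$, which only rules out robust interpolation once $m$ exceeds the number of parameters. We show that this threshold is almost attained with a single hidden layer. Our data are not generic, so we do not contradict the original conjecture.

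**Lower bounds and memorization.** To our knowledge, earlier constructions of $\mathcal O(1)$-Lipschitz networks of the form (1) shatter a number of points linear in $n$ at constant margin (Bubeck, Li and Nagaraj, 2021; Vardi et al., 2022). Daniely and Granot (2024) and Magen and Shamir (2023) prove strong norm-based lower bounds using specially designed Lipschitz maps that are not element-wise. Here the activation is a standard element-wise one. Without a Lipschitz constraint, about $m/d$ neurons are known to suffice for memorization (Baum, 1988; Bubeck et al., 2020).

**Techniques.** The central decomposition (Lemma 2) adapts the simultaneous-messages protocol of Babai, Gál, Kimmel and Lokam (2003) for the generalized addressing function. Pudlák, Rödl and Sgall (1997) relate protocols of this kind to variants of tensor rank. The protocol works over $\mathbb F_2$. We move it to the reals by interpolating parity on the typical Hamming weights, as in Alman and Williams (2017). The identity behind Thm. 3 resembles the two-server retrieval scheme of Chor et al. (1998). We also use a discrepancy argument in the style of Friedman, Kahn and Szemerédi (1989), the classical extraction of monomials by finite differences (see Pinkus, 1999), and sign-pattern counting for ridge polynomials (as in Maiorov, 1999).

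## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\mathbb B^d$ for the Euclidean unit ball. The norm $\|\cdot\|$ is Euclidean for vectors and linear forms, and spectral for matrices. The symbol $\oplus$ denotes bitwise XOR, and $H$ is the binary entropy function in bits.

**Function class.** We let $\mathcal L^\sigma_{n,d}$ be the class of networks of the form (1) that are $1$-Lipschitz on $\mathbb B^d$. The weights are otherwise unrestricted. Other Lipschitz constants and input radii reduce to this case by rescaling.

**Activations.** We call $\sigma$ *regular* if it is continuous, and there is an open interval on which it is infinitely differentiable and is not a polynomial. For every $p$, such an interval contains a point where $\sigma^{(p)}\neq0$. All the activations in the first bullet above are regular. The ReLU is not.

**Fat-shattering.** A class *shatters* $\mathbf x_1,\dots,\mathbf x_m$ *with margin* $\epsilon$ if there is a threshold $\theta$ such that, for every $s\in\{\pm1\}^m$, some $f$ in the class has $s_i(f(\mathbf x_i)-\theta)\ge\epsilon$ for all $i$. The largest such $m$ is the fat-shattering dimension. Distribution-free learning to an accuracy proportional to $\epsilon$ requires $\Omega(m)$ samples (Anthony and Bartlett, 1999).

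## 3 Lipschitz Control Hardly Improves on Parameter Counting

### 3.1 Dimension-Dependent Bounds

Our main result is the following lower bound.

**Theorem 1.** *For every $\eta\in(0,1)$ there are $C,d_0,\epsilon>0$, depending only on $\eta$, with the following property. If $\sigma$ is regular, $d\ge d_0$ and $d^C\le n\le\exp(d^{1/C})$, then $\mathcal L^\sigma_{n,d}$ shatters at least*
$$n\,d^{1-\eta}$$
*points of $\mathbb B^d$ with margin $\epsilon$.*

To describe the construction, consider strings of $k$ tokens $a_1,\dots,a_k\in\{0,1\}^t$, followed by the checksum $a_1\oplus\dots\oplus a_k$. Each token is one-hot encoded in dimension $D=2^t$. Labels $s_a$ are stored in the multilinear form
$$\sum_{a_1,\dots,a_k} s_a\,x_{1,a_1}\cdots x_{k,a_k}\,y_{a_1\oplus\dots\oplus a_k}. \tag{2}$$

Without the checksum factor, this form is a sum of $D^{k-1}$ products of linear forms, because one linear form can absorb the sum over $a_k$. But its gradient is then large, since many labeled strings differ in a single token. With the checksum, any two strings differ in two tokens. For random signs on a slightly thinned set of strings, this makes the gradient bounded.

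It appears that the checksum also destroys the saving, since no two monomials of (2) share all but one of their variables. However, on typical strings the checksum factor splits into $k$ parts, where the $i$-th part lies in a low-dimensional space as $a_i$ varies. In the $i$-th part, a few linear forms absorb the sum over $a_i$. The parts may have very large gradients, but they add up exactly to (2). Finally, a smooth activation computes each product, to any accuracy, with a constant number of neurons.

The next theorem shows that the exponent of $d$ cannot be improved. It needs a short argument, since for a general activation with unbounded weights the number of parameters does not by itself bound the capacity.

**Theorem 2.** *There is a universal constant $c$ such that for every continuous $\sigma$, all $n,d\ge1$ and every $\epsilon\in(0,1]$, the class $\mathcal L^\sigma_{n,d}$ shatters at most*
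$$c\,\frac{nd}{\epsilon^2}\log\frac{2d}{\epsilon}$$
*points of $\mathbb B^d$ with margin $\epsilon$.*

### 3.2 Dimension-Free Lower Bound

In Thm. 1 the width is a large power of the dimension, so the gain is only a small power of $n$. A different decomposition, with two tokens and a checksum, gives a larger power under a weaker assumption on $\sigma$.

**Theorem 3.** *There are universal constants $\epsilon,n_0>0$ with the following property. Suppose $\sigma$ is $C^4$ near a point $\beta$ with $\sigma'''(\beta)\ne0$. If $n\ge n_0$ and $d\ge n^{0.65}$, then $\mathcal L^\sigma_{n,d}$ shatters at least $n^{1.17}$ points of $\mathbb B^d$ with margin $\epsilon$. All biases can be taken equal to $\beta$.*

**Remark 1.** For tanh and erf we can take $\beta=0$, which is exactly the architecture of Vardi et al. (2022). For erf, fixed spectral norm bounds give a sample complexity independent of both $n$ and $d$, by their Thm. 4. For the same activation, a fixed bound on the Lipschitz constant does not even give a sample complexity linear in $n$.

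## 4 Robust Interpolation With Almost No Overparameterization

We now show that the same phenomenon occurs for random labels on an explicit family of inputs, with exact interpolation and weights of polynomial size.

Fix $k$, let $D=2^t$ and $d=(k+1)D$, and index the standard basis of $\mathbb R^D$ by $\{0,1\}^t$. The *checksum inputs* are the $D^k$ unit vectors
$$\frac1{\sqrt{k+1}}\left(\mathbf e_{a_1},\dots,\mathbf e_{a_k},\mathbf e_{a_1\oplus\dots\oplus a_k}\right),\qquad a_1,\dots,a_k\in\{0,1\}^t.$$

**Theorem 4.** *For every $\eta\in(0,1)$ and every sufficiently large $k$, there is $L=L(k,\eta)$ with the following property. Suppose $\sigma$ is $C^{k+2}$ near a point $\beta$ with $\sigma^{(k+1)}(\beta)\neq0$. Form a dataset by including each checksum input independently with probability $D^{-\eta/8}$, and give the $m$ included inputs independent uniform $\pm1$ labels. With probability tending to $1$ as $t\to\infty$, some network of width*
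$$n\le m/d^{1-\eta}$$
*fits all the labels exactly and is $L$-Lipschitz on $\mathbb B^d$. Its biases all equal $\beta$, and its weights are bounded by a polynomial in $d$.*

The theorem applies to every regular activation, and to $\sigma(z)=z^{k+1}$. If $\sigma$ is analytic and non-polynomial near $0$, we can choose $k$ so that no biases are needed.

**Remark 2.** Checksum inputs are well separated and high-dimensional. Any two are at distance at least $2/\sqrt{k+1}$. For a uniformly random one, $\|\mathbb E[\mathbf x\mathbf x^\top]\|\le(k+1)/d$, and any $k$ of the $k+1$ tokens are independent. So these properties cannot replace isoperimetry in the law of robustness, even with one hidden layer and polynomially bounded weights.

## 5 Conclusions and Open Questions

For one-hidden-layer networks with smooth activations, the Lipschitz constant on the input domain is a much weaker capacity control than the product of spectral norms. The product removes a factor of $d$ from the parameter count. At a small constant margin and for large widths, the Lipschitz constant removes at most $d^\eta$.

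Our lower bounds do not cover the ReLU, because they use a non-vanishing derivative of order at least three. They also concern the Lipschitz constant on a bounded domain, as does the conjecture of Bubeck, Li and Nagaraj. We make no claim about networks required to be Lipschitz on all of $\mathbb R^d$.

Several quantitative questions remain. What is the correct exponent in Thm. 3? How small can the width be in Thm. 1? Our proof takes $k=\tilde{\mathcal O}(1/\eta^2)$ and $n\gtrsim d^k$, and its margin tends to $0$ with $\eta$. Is $nd^{1-o(1)}$ attainable with a margin that is a universal constant?

## References

- J. Alman and R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.
- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- L. Babai, A. Gál, P. Kimmel and S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.
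- P. Bartlett, D. Foster and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.
- S. Bubeck, R. Eldan, Y. T. Lee and D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.
- S. Bubeck, Y. Li and D. Nagaraj. A law of robustness for two-layers neural networks. *COLT*, 2021.
- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- B. Chor, O. Goldreich, E. Kushilevitz and M. Sudan. Private information retrieval. *J. ACM*, 1998.
- A. Daniely and E. Granot. On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. *ALT*, 2024.
- J. Friedman, J. Kahn and E. Szemerédi. On the second eigenvalue in random regular graphs. *STOC*, 1989.
- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
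- R. Magen and O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. *NeurIPS*, 2023.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 1999.
- T. J. Peter. A law of robustness for log-concave covariates. arXiv:2611.03653, 2026.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 1999.
- P. Pudlák, V. Rödl and J. Sgall. Boolean circuits, tensor ranks, and communication complexity. *SIAM J. Comput.*, 1997.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- G. Vardi, O. Shamir and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- Y. Wu, H. Huang and H. Zhang. A law of robustness beyond isoperimetry. *ICML*, 2023.

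## Appendix A. Proofs

### A.1 Auxiliary Lemmas

Call $\Omega\subseteq[D]^r$ a *code* if no two of its elements differ in exactly one coordinate. For $s\in\mathbb R^\Omega$ and $\mathbf x=(\mathbf x_1,\dots,\mathbf x_r)\in(\mathbb R^D)^r$, put
$$T_s(\mathbf x)=\sum_{a\in\Omega}s_a\,x_{1,a_1}\cdots x_{r,a_r},\qquad \|T_s\|=\sup_{\|\mathbf x_1\|,\dots,\|\mathbf x_r\|\le1}|T_s(\mathbf x)|.$$
For $a\in\Omega$, let $\mathbf z_a=r^{-1/2}(\mathbf e_{a_1},\dots,\mathbf e_{a_r})$. By multilinearity,
$$T_s(\mathbf z_a)=r^{-r/2}s_a,\qquad\text{and on }\mathbb B^{rD},\quad |T_s|\le\|T_s\|,\quad \|\nabla T_s\|\le\sqrt r\,\|T_s\|. \tag{3}$$

The first lemma bounds the norm of a sparse random form on a code.

**Lemma 1.** *For $r\ge2$ and $\gamma>0$ there is $K=K(r,\gamma)\ge1$ with the following property. Let $\Omega\subseteq[D]^r$ be a code and $p=D^{-\gamma}$. Let the $s_a$ be independent, equal to $+1$ and $-1$ with probability $p/2$ each, and to $0$ otherwise. Then $\|T_s\|\le K$ with probability $1-o(1)$ as $D\to\infty$, uniformly in $\Omega$.*

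*Proof.* Let $S$ be the support of $s$. For a nonempty box $A=A_1\times\dots\times A_r\subseteq[D]^r$, let $h_1(A)\ge h_2(A)$ be the two largest of the sizes $|A_i|$. We will use that $[D]$ has at most $D^h$ nonempty subsets of size at most $h$.

*Counting points in boxes.* Fix an index $i$ and nonempty sets $A_j$ for $j\ne i$. Let $h$ be the largest of their sizes and $V$ the product of their sizes. Since $\Omega$ is a code, the cylinder obtained by taking $A_i=[D]$ contains at most $V$ elements of $\Omega$. Put $z=\max\{e\sqrt p\,V,\ 4rh/\gamma\}$. By the Chernoff bound, the cylinder contains at least $z$ elements of $S$ with probability at most
$$(epV/z)^z\le p^{z/2}\le D^{-2rh}.$$
There are at most $rD^{rh}$ cylinders with a given $h$. Take a union bound, and for each box let $i$ be the index of a largest side. With probability $1-o(1)$, every box then satisfies
$$|S\cap A|\le\max\left\{e\sqrt p\,\frac{|A|}{h_1(A)},\ \frac{4r}{\gamma}h_2(A)\right\}. \tag{4}$$

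*Signed sums in boxes.* Write $s(A)=\sum_{a\in S\cap A}s_a$, and condition on $S$. By Hoeffding's inequality,
$$|s(A)|\le\sqrt{4r\,h_1(A)\,|S\cap A|\ln D} \tag{5}$$
fails with probability at most $2D^{-2rh_1(A)}$. At most $D^{rh}$ boxes have $h_1(A)=h$, so with probability $1-o(1)$, Eq. (5) holds for all boxes. Use (5) when the first term in (4) is the larger one, and $|s(A)|\le|S\cap A|$ otherwise. This gives
$$|s(A)|\le\delta\sqrt{|A|}+\frac{4r}{\gamma}h_2(A),\qquad \delta=\left(4er\sqrt p\,\ln D\right)^{1/2}. \tag{6}$$

*From boxes to vectors.* Given a vector in $\mathbb B^D$, sort its coordinates by decreasing absolute value. For $0\le j\le\log_2D$, let group $j$ consist of the coordinates with ranks in $[2^j,2^{j+1})$, and let $\alpha_j$ be $2^{j/2}$ times the largest absolute value in that group. For $j\ge1$, $\alpha_j^2$ is at most twice the squared norm of group $j-1$. Hence $\sum_j\alpha_j^2\le3$. The vector equals $\sum_j\alpha_j\mathbf v_j$, where $\mathbf v_j$ has at most $2^j$ nonzero entries, each of absolute value at most $2^{-j/2}$.

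Decompose each block in this way, as $\mathbf x_i=\sum_j\alpha_{i,j}\mathbf v_{i,j}$. The positive and negative parts of $2^{j/2}\mathbf v_{i,j}$ are convex combinations of indicators of sets of size at most $2^j$. The right side of (6) is nondecreasing in the side sizes, so
$$|T_s(\mathbf v_{1,j_1},\dots,\mathbf v_{r,j_r})|\le2^r\Big(\delta+\frac{4r}\gamma\,2^{-|j_u-j_w|/2}\prod_{i\ne u,w}2^{-j_i/2}\Big),$$
where $j_u$ and $j_w$ are the two largest of $j_1,\dots,j_r$. By Cauchy–Schwarz and $\sum_{l\in\mathbb Z}2^{-|l|/2}\le6$,
$$\sum_j\alpha_{i,j}\le\sqrt{3\log_2(2D)},\qquad \sum_j\alpha_{i,j}2^{-j/2}\le\sqrt6,\qquad\sum_{j,j'}\alpha_{u,j}\alpha_{w,j'}2^{-|j-j'|/2}\le18.$$
Summing over the $j_i$ and over the at most $r^2$ choices of $u,w$, we get
$$\|T_s\|\le2^r\delta\,\big(3\log_2(2D)\big)^{r/2}+2^r\cdot\frac{72r^3}{\gamma}\cdot6^{(r-2)/2}.$$
The first term tends to $0$ as $D\to\infty$, and the second depends only on $r$ and $\gamma$. ∎

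**Corollary 1.** *In the setting of Lemma 1, suppose $D$ and $p|\Omega|$ are sufficiently large. Then there is $\Omega'\subseteq\Omega$ with $|\Omega'|\ge p|\Omega|/4$, such that every sign pattern on $\Omega'$ extends to some $s\in\{0,\pm1\}^\Omega$ with $\|T_s\|\le K$.*

*Proof.* With probability more than $1/2$, both $\|T_s\|\le K$ and $|S|\ge p|\Omega|/2$. So there is a support $S$ of at least this size on which more than $2^{|S|-1}$ sign patterns satisfy $\|T_s\|\le K$. By the Sauer–Shelah lemma, a family of patterns that shatters no set of size at least $|S|/2$ has at most $\sum_{j<|S|/2}\binom{|S|}j\le2^{|S|-1}$ members. So our family shatters some $\Omega'\subseteq S$ of size at least $|S|/2$. ∎

The second lemma shows that every form on the checksum code has small rank. Identify $[D]$ with $\{0,1\}^t$, and let
$$\Omega_k=\{(a_1,\dots,a_k,a_1\oplus\dots\oplus a_k)\}\subseteq[D]^{k+1}.$$
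This is a code of size $D^k$. For $k\ge100$, put
$$\rho=2\sqrt{\frac{\ln k}{k}}\le\frac12,\qquad \eta_k=H(\rho)-\log_2\left(1-\frac2{k^2}\right),\qquad R=2k^2t\,D^{k-1+\eta_k}.$$
Note that $\eta_k\to0$ as $k\to\infty$.

**Lemma 2.** *For every $s\in\mathbb R^{\Omega_k}$, the form $T_s$ is a sum of at most $R$ products of $k+1$ linear forms. In each product, one form depends linearly on $s$ and the others do not depend on $s$. If $\max_a|s_a|\le2$, all the forms have norm at most $D^{C_k}$, where $C_k$ depends only on $k$.*

*Proof.* Identify an element of $\Omega_k$ with the $k\times t$ bit matrix $a$ whose rows are $a_1,\dots,a_k$, and write $\mathbf y$ for the last block of variables. Call $a$ *balanced* if each of its column sums is within $\sqrt{k\ln k}$ of $k/2$. By Hoeffding's inequality and the independence of the columns, the balanced matrices have density at least $\pi=(1-2/k^2)^t$.

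Suppose first that $s$ is supported on balanced matrices. At most $\rho k+1$ integers lie within $\sqrt{k\ln k}$ of $k/2$. So there is a real polynomial $Q_1$ of degree at most $\rho k$ with $Q_1(j)=j\bmod2$ at all these integers. Let $Q_0=1-Q_1$. For balanced $a$,
$$y_{a_1\oplus\dots\oplus a_k}=\sum_{b\in\{0,1\}^t}y_b\prod_{l=1}^tQ_{b_l}(a_{1,l}+\dots+a_{k,l}). \tag{7}$$

Using $a_{i,l}^2=a_{i,l}$, expand the right side as a multilinear polynomial in the $kt$ bits of $a$. Its coefficients are linear forms in $\mathbf y$, and its degree is at most $\rho kt$. Hence each monomial contains at most $\rho t$ bits from some row. Assign each monomial to the first such row $i$, and group the monomials by $i$ and by the set $I$ of bits they contain from that row. For balanced $a$, this gives
$$y_{a_1\oplus\dots\oplus a_k}=\sum_{i=1}^k\ \sum_{I\subseteq[t],\,|I|\le\rho t}\Big(\prod_{l\in I}a_{i,l}\Big)\,\lambda_{i,I,a_{-i}}(\mathbf y).$$
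Here $a_{-i}$ is $a$ with row $i$ removed, and $\lambda_{i,I,a_{-i}}$ is a linear form that does not depend on $a_i$. Substituting into $T_s$ and summing over $a_i$ first,
$$T_s=\sum_{i=1}^k\ \sum_{|I|\le\rho t}\ \sum_{a_{-i}}\ \lambda_{i,I,a_{-i}}(\mathbf y)\cdot\prod_{j\ne i}x_{j,a_j}\cdot\Big(\sum_{a_i}s_a\Big(\prod_{l\in I}a_{i,l}\Big)x_{i,a_i}\Big).$$
Each summand is a product of $k+1$ linear forms, and only the last form depends on $s$. Since $\sum_{j\le\rho t}\binom tj\le D^{H(\rho)}$, there are at most $kD^{k-1+H(\rho)}$ summands.

Each of the $t$ factors in (7) is a multilinear polynomial in its own $k$ bits, whose absolute coefficients sum to at most a constant $c_k$. So the coefficients of each $\lambda_{i,I,a_{-i}}$ are at most $c_k^t=D^{\log_2c_k}$ in absolute value. The last form has norm at most $2\sqrt D$ when $\max_a|s_a|\le2$. This proves the norm bound.

For general $s$, take $\lceil kt/\pi\rceil\le 2kt/\pi$ independent uniform XOR-translates of the set of balanced matrices. The expected number of uncovered matrices is at most $2^{kt}e^{-kt}<1$, so some choice of translates covers all matrices. Fix such a cover, and split $s$ by assigning each matrix to the first translate containing it. Translation by a fixed element of $\Omega_k$ only permutes the variables within each of the $k+1$ blocks, so the decomposition above applies to each piece. The total number of products is at most $(2kt/\pi)\,kD^{k-1+H(\rho)}=R$. ∎

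The third lemma turns products into neurons.

**Lemma 3.** *Suppose $\sigma$ is $C^{q+1}$ near $\beta$, with $\sigma^{(q)}(\beta)\ne0$. Let $\ell_1,\dots,\ell_q$ be linear forms of norm at most $M$, where $M\ge1$, and put*
$$G_h(\mathbf x)=\frac1{h^q\sigma^{(q)}(\beta)}\sum_{I\subseteq[q]}(-1)^{q-|I|}\,\sigma\Big(\beta+h\sum_{i\in I}\ell_i(\mathbf x)\Big).$$
*There is $c'=c'(\sigma,\beta,q)$ such that for $0<h\le1/(c'M)$, the function $G_h-\prod_i\ell_i$ and its gradient are bounded by $c'hM^{q+1}$ on the unit ball. The network $G_h$ has width at most $2^q$, and at most $(j+1)2^{q-j}$ if $j$ of the forms coincide.*

*Proof.* Applying the fundamental theorem of calculus $q$ times,
$$G_h(\mathbf x)=\prod_i\ell_i(\mathbf x)\cdot\int_{[0,1]^q}\frac{\sigma^{(q)}\big(\beta+h\sum_i\theta_i\ell_i(\mathbf x)\big)}{\sigma^{(q)}(\beta)}\,d\theta.$$
On the unit ball, the integral is $1+\mathcal O(hM)$ and its gradient is $\mathcal O(hM)$. The product and its gradient are $\mathcal O(M^q)$. This gives the error bound. If $j$ forms coincide, a neuron depends on them only through how many of them $I$ contains, and equal neurons can be merged. ∎

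### A.2 Proof of Thm. 1

Fix $k\ge100$ with $\eta_k\le\eta/8$, and put $r=k+1$, $\gamma=\eta/8$ and $C=\max\{k+2,16/\eta\}$. Throughout, $d$ is sufficiently large in terms of $\eta$. Let $D=2^t$ be the largest power of two with $rD\le d/2$, so that $D\ge d/(4r)$. Corollary 1 gives $\Omega'\subseteq\Omega_k$ with
$$|\Omega'|\ge D^{k-\gamma}/4\ge R\,D^{1-\eta/2}. \tag{8}$$
To use all $n$ neurons, we take many copies of this set and select among them with a polynomial gate.

*The gate.* Let $\psi$ equal $0$ on $[-1,0.5]$, equal $1$ on $[0.6,1]$, and be linear in between. Let $g$ be its Bernstein polynomial of degree $N$. That is, $g(z)=\mathbb E\,\psi(2X/N-1)$ with $X\sim\mathrm{Bin}(N,\frac{1+z}2)$. Its derivative is
$$g'(z)=\frac N2\,\mathbb E\left[\psi\Big(\frac{2(X'+1)}N-1\Big)-\psi\Big(\frac{2X'}N-1\Big)\right],\qquad X'\sim\mathrm{Bin}\Big(N-1,\frac{1+z}2\Big).$$
Hence $0\le g\le1$ and $0\le g'\le10$ on $[-1,1]$. By Hoeffding's inequality, we can take $N=\mathcal O(\log n)$ such that
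$$g+g'\le\frac1{4n}\ \text{ on }[-1,\tfrac14],\qquad g(1/\sqrt2)\ge\frac34. \tag{9}$$

*The points.* Let $J=\lfloor n/(2^r(N+1)^2R)\rfloor$. Since $R\le d^k$ and $n\ge d^{k+2}$, we have $1\le J\le n$. Choose unit vectors $\mathbf v_1,\dots,\mathbf v_J\in\mathbb R^{d-rD}$ with pairwise inner products at most $1/32$. Normalized random sign vectors have this property with positive probability, because $\ln J\le d^{1/C}=o(d)$. We will shatter the unit vectors
$$(\mathbf z_a,\mathbf v_j)/\sqrt2,\qquad a\in\Omega',\ j\in[J].$$
By (8) and $N=\mathcal O(d^{\eta/16})$, their number is at least
$$\frac{n\,D^{1-\eta/2}}{2^{r+1}(N+1)^2}\ge nd^{1-\eta}.$$

*A shattering polynomial.* Fix labels for these points. For each $j$, use Corollary 1 to extend the labels of the $j$-th copy to $s^j\in\{0,\pm1\}^{\Omega_k}$ with $\|T_{s^j}\|\le K$. Define
$$F(\mathbf x,\mathbf w)=\sum_{j=1}^Jg(\mathbf v_j^\top\mathbf w)\,T_{s^j}(\mathbf x).$$
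Put $\mu=(2r)^{-r/2}$. By (3), homogeneity and (9),
$$s^j_a\,F\big((\mathbf z_a,\mathbf v_j)/\sqrt2\big)\ge\mu\left(\frac34-\frac J{4n}\right)\ge\frac\mu2.$$

To bound the gradient, let $\|\mathbf w\|\le1$, and suppose $\mathbf v_j^\top\mathbf w>1/4$ for exactly $q$ indices $j$. The sum of these $q$ vectors has norm at least $q/4$, and squared norm at most $q+q^2/32$. Hence $q\le32$. By (9), $\sum_j(g+g')(\mathbf v_j^\top\mathbf w)\le32\cdot11+1=353$. Together with (3), this gives $\|\nabla F\|\le353\sqrt rK$ on $\mathbb B^d$.

*The network.* Expand $g$ in monomials, and each $T_{s^j}$ by Lemma 2. For each $i\in\{0,\dots,N\}$, we get at most $JR$ terms, each a multiple of $(\mathbf v_j^\top\mathbf w)^i$ times a product of $r$ linear forms. Since $\sigma$ is regular, Lemma 3 approximates such a term and its gradient to any accuracy, using $(i+1)2^r$ neurons. The total width is at most $JR\,2^r(N+1)^2\le n$.

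We thus obtain a network of width at most $n$ that is within $\mu/4$ of $F$ on $\mathbb B^d$, in both value and gradient. Dividing it by $354\sqrt rK$ gives a member of $\mathcal L^\sigma_{n,d}$ that realizes the labels with threshold $0$ and margin $\epsilon=\mu/(1416\sqrt rK)$. This margin depends only on $\eta$. ∎

### A.3 Proof of Thm. 2

Let $f\in\mathcal L^\sigma_{n,d}$, with hidden weight vectors $\mathbf w_1,\dots,\mathbf w_n$. View $f$ as a function on the unit sphere of $\mathbb R^{d+1}$ that ignores the last coordinate. It is $1$-Lipschitz there. Let $N=\lceil8d/\epsilon^2\rceil$, let $\mathbf z'$ be uniform on the sphere, and put
$$\bar f(\mathbf z)=\frac1Z\,\mathbb E\left[f(\mathbf z')(1+\mathbf z^\top\mathbf z')^N\right],$$
where $Z=\mathbb E(1+\mathbf z^\top\mathbf z')^N$ is the same for all unit vectors $\mathbf z$.

The variable $\|\mathbf z-\mathbf z'\|^2/4=(1-\mathbf z^\top\mathbf z')/2$ has distribution $\mathrm{Beta}(\frac d2,\frac d2)$. After reweighting by $(1+\mathbf z^\top\mathbf z')^N/Z$, its distribution is $\mathrm{Beta}(\frac d2,N+\frac d2)$, which has mean $\frac{d/2}{N+d}$. Therefore, on the sphere,
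$$|f-\bar f|\le\sqrt{\frac{2d}{N+d}}\le\frac\epsilon2.$$

The map $f\mapsto\bar f$ is linear. It sends the $j$-th neuron to a polynomial of degree at most $N$ that is invariant under all orthogonal maps fixing $(\mathbf w_j,0)$. On the sphere, such a polynomial is a univariate polynomial of degree at most $N$ in $(\mathbf w_j,0)^\top\mathbf z$. So on $\mathbb B^d$, the function $f$ is within $\epsilon/2$ of some
$$\sum_{j=1}^n\sum_{i=0}^Nc_{j,i}(\mathbf w_j^\top\mathbf x)^i.$$
For fixed $\mathbf x$, this is a polynomial of degree at most $N+1$ in the $P=n(d+N+1)$ parameters $c_{j,i}$ and $\mathbf w_j$.

By Warren (1968), any $m\ge P$ real polynomials of degree at most $\Delta$ in $P$ variables realize at most $(4e\Delta m/P)^P$ sign patterns in $\{\pm1\}^m$. If $m\ge P$ points are shattered with margin $\epsilon$, then after subtracting the threshold, the polynomials above realize all $2^m$ patterns. Hence $2^{m/P}\le4e(N+1)m/P$. This gives $m=\mathcal O(P\log(N+1))$, as required. ∎

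### A.4 Proof of Thm. 3

Let $t$ be the largest multiple of $8$ with $16\cdot2^{1.5436t}\le n$. Put $D=2^t$, and identify $[D]$ with the subsets of $[t]$, so that $\oplus$ is the symmetric difference. Consider the code
$$\Omega=\{(a,c,a\oplus c):\ |a\oplus c|=t/4\}.$$
Write $\mathbf x,\mathbf x',\mathbf y$ for the three blocks of variables, so that $T_s=\sum_{a,c}s_{a,c}\,x_ax'_c\,y_{a\oplus c}$.

For $v\subseteq[t]$, let $\lambda_v(\mathbf y)=\sum_{b\subseteq v,\,|b|=t/4}y_b$. We claim that if $|a\oplus c|=t/4$, then
$$y_{a\oplus c}=\sum_{a\cap c\,\subseteq\,v\,\subseteq\,a\cup c}(-1)^{|(a\cup c)\setminus v|}\,\lambda_v(\mathbf y). \tag{10}$$
Indeed, for $|b|=t/4$, inclusion–exclusion shows that the coefficient of $y_b$ on the right is $1$ if $b\cup(a\cap c)=a\cup c$, and $0$ otherwise. That equality forces $b\supseteq a\oplus c$, so it holds exactly when $b=a\oplus c$.

Every $v$ in (10) satisfies $|v\oplus a|+|v\oplus c|=t/4$, so it is within distance $t/8$ of $a$ or of $c$. Substitute (10) into $T_s$. Group the terms with $|v\oplus a|\le t/8$ by the pair $(a,v)$, and the remaining terms by the pair $(c,v)$. For suitable linear forms $\ell_{a,v}$ and $\ell'_{c,v}$, this gives
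$$T_s=\sum_{|v\oplus a|\le t/8}x_a\,\ell_{a,v}(\mathbf x')\,\lambda_v(\mathbf y)+\sum_{|v\oplus c|\le t/8}\ell'_{c,v}(\mathbf x)\,x'_c\,\lambda_v(\mathbf y).$$
The number of products is at most $2\cdot2^{(1+H(1/8))t}\le2\cdot2^{1.5436t}$. By Lemma 3, each needs $8$ neurons. So networks of width $n$, with all biases equal to $\beta$, approximate every $T_s$ and its gradient to any accuracy on the unit ball.

We have $|\Omega|=2^t\binom t{t/4}\ge2^{(1+H(1/4))t}/(t+1)$, and $H(1/4)>0.8112$. Corollary 1 with $r=3$ and $\gamma=0.001$ gives $\Omega'\subseteq\Omega$ with
$$|\Omega'|\ge\frac{2^{1.8102t}}{4(t+1)}.$$
Since $1.8102>1.17\cdot1.5436$, this is at least $n^{1.17}$ for large $n$.

By (3), the forms $T_s/(2K)$ supplied by the corollary have gradient norm at most $\sqrt3/2$ on the unit ball, and shatter $\{\mathbf z_a:a\in\Omega'\}$ with margin $3^{-3/2}/(2K)$. Sufficiently accurate network approximations are therefore $1$-Lipschitz, and shatter these points with half that margin. Finally, $3D\le n^{0.65}$ for large $n$, and any further input coordinates can be ignored. ∎

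### A.5 Proof of Thm. 4

Let $k\ge100$ be large enough that $\eta_k\le\eta/8$, and put $r=k+1$ and $\gamma=\eta/8$. The checksum inputs are the vectors $\mathbf z_a$ with $a\in\Omega_k$. Let $S\subseteq\Omega_k$ index the dataset, and let $s$ be the vector of labels, extended by zero outside $S$. Then $s$ has the distribution in Lemma 1. With probability $1-o(1)$, we have $\|T_s\|\le K$ and $m=|S|\ge D^{k-\gamma}/2$. Assume both.

Let $\tau=D^{-k}$. For $\xi\in[-\tau,\tau]^S$, extended by zero, the triangle inequality gives $\|T_{s+\xi}\|\le K+1$. Decompose $r^{r/2}T_{s+\xi}$ by Lemma 2, and replace each product by the network of Lemma 3, with a common step $h$. Call the resulting network $f_\xi$.

The number of products and the norms of the forms are bounded by polynomials in $D$, uniformly in $\xi$. So we can fix $h$, independent of $\xi$ and with $1/h$ polynomial in $D$, such that $f_\xi$ is within $\tau$ of $r^{r/2}T_{s+\xi}$ on $\mathbb B^d$, in both value and gradient. All weights of $f_\xi$ are then polynomially bounded, and all its biases equal $\beta$. By (3), its Lipschitz constant on $\mathbb B^d$ is at most
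$$L=r^{(r+1)/2}(K+1)+1.$$
Its width is at most $2^rR\le2^{r+1}k^2t\,D^{k-1+\eta/8}$, which is at most $m/d^{1-\eta}$ for large $t$.

It remains to choose $\xi$ so that the fit is exact. Define
$$\Phi(\xi)=\big(s_a+\xi_a-f_\xi(\mathbf z_a)\big)_{a\in S}.$$
This map is continuous, because the forms of Lemma 2 depend continuously on $\xi$. Since $r^{r/2}T_{s+\xi}(\mathbf z_a)=s_a+\xi_a$, it maps $[-\tau,\tau]^S$ into itself. By Brouwer's theorem it has a fixed point $\xi$, and for this $\xi$ we have $f_\xi(\mathbf z_a)=s_a$ for every $a\in S$. ∎
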